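# A Dichotomy and a Trichotomy for Learning Quantified Cost Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite set of cost functions on a finite domain, with integer or infinite values, generates a class of formulas: add up costs, then minimize over some of the variables. We classify the problem of learning the exact values of such formulas. The negative results assume a pseudorandom generator of constant locality and polynomial stretch. For every such set, the class is either polynomially learnable from equivalence queries or not PAC-predictable from random examples, and the dividing condition is decidable. When all costs are finite we also determine the effect of membership queries, and find exactly three cases: equivalence queries suffice; membership queries are needed, and together with equivalence queries they suffice; or the class is unpredictable even with membership queries. The middle case, which never occurs for finite sets of relations, appears on domains of size three.

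**Keywords:** computational learning theory, valued constraints, quantified formulas, membership queries, dichotomy theorems

## 1. Introduction

Dalmau (1999) showed that the quantified formulas over a finite set of boolean relations are either learnable from equivalence queries or, under a cryptographic assumption, unpredictable even with membership queries. He was surprised that no intermediate learning model appears, and suggested that membership queries matter only for relations of unbounded arity. His dichotomy has since been extended to every finite domain. After work of Dalmau & Jeavons (2003), Idziak et al. (2010) proved learnability in the presence of an edge polymorphism. Chen & Valeriote (2019), using a theorem of Barto (2018), proved hardness in its absence.

This paper takes the classification from satisfaction to optimization. Let $\Gamma$ be a finite set of functions from powers of a finite set $D$ to $\mathbb Z\cup\{\infty\}$. A formula in min-Formula$(\Gamma)$ has the form

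$$G(x_1,\dots,x_n)=\min_{y}\,(f_1+\dots+f_t),$$

where each $f_j$ is a member of $\Gamma$ applied to variables and constants. These formulas define the expressible functions of valued constraint satisfaction (Cohen et al., 2013). When all values are $0$ or $\infty$, addition is conjunction and minimization is existential quantification.

*Example 1.* Write $[\cdot]$ for the 0/1 truth value of a statement.

(a) On $\{0,1\}$, the function $[x\ne y]$ generates the functions that give the minimum cut of a network for each partition of its terminals.

(b) On $\{0,1,2\}$, let $f(x,y)=[x=2\text{ and }y=1]$ and $g(y)=[y\neq1]$. Then $\min_y\big(g(y)+\sum_{i\in S}f(x_i,y)\big)$ is $1$ if some $x_i$ with $i\in S$ equals $2$, and is $0$ otherwise. Sums of these expressions are coverage functions.

Our first result, Theorem 7, covers every $\Gamma$. The class min-Formula$(\Gamma)$ is polynomially learnable from equivalence queries if both of the following hold:

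(a) The sets on which the functions of $\Gamma$ are finite have a common edge polymorphism.

(b) $\Gamma$ is *steady*: if two inputs have feasible extensions that agree on a set of variables, then they have optimal extensions that agree on that set.

Otherwise, assuming a local pseudorandom generator, the class is not predictable from random examples. The positive half rests on a form of quantifier elimination. Under (a) and (b), every formula is, where finite, a sum of functions of boundedly many free variables.

Membership queries cannot be added to the negative half. Our second result, Theorem 21, determines their power for every $\Gamma$ with finite values, under the same assumption. There are three cases, which can be read from the tables of $\Gamma$. Example 1(b) is learnable with membership and equivalence queries, but is unpredictable without membership queries. Example 1(a) is unpredictable even with them, although its formulas are easy to evaluate. So the intermediate behaviour that Dalmau looked for does occur at bounded arity, once costs are allowed.

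The complexity of *solving* valued constraint problems was classified by Thapper & Živný (2016) for finite values, and reduced to the relational case by Kolmogorov, Krokhin, & Rolínek (2017) in general. We know of no earlier classification for learning them. Particular classes have been studied. Chakrabarty & Huang (2012) reconstruct coverage functions from value queries, and Daniely & Vardi (2021) derive the hardness of DNF formulas and shallow networks from local generators. Ten Cate (2026) gives a recent account of learning classifications for boolean connectives.

Our results have three limits. They concern exact values, not approximations. Minimization is the only quantifier. Finally, we leave open the power of membership queries when $\Gamma$ mixes infinite values with nontrivial finite costs.

## 2. Definitions and notation

### 2.1. Learning models

The target is a function $G:D^n\to\mathbb Z\cup\{\infty\}$ defined by a formula of size at most $s$, where $s\ge n$. The learner knows $n$ and $s$. Size is the number of symbols, so an integer multiple of a summand is written by repetition.

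A *membership query* at $x$ returns $G(x)$. An *equivalence query* presents a circuit, and returns either "yes" or a pair $(x,G(x))$ on which the circuit is wrong. Hypotheses are therefore improper. A class is *polynomially learnable* with given queries if an algorithm using them finds a circuit for $G$ in time polynomial in $s$.

A *predictor* receives examples $(x,G(x))$ drawn from an arbitrary distribution. It then receives a fresh point from that distribution and, without further oracle calls, must output its value with error probability at most $\epsilon$. A class is *polynomially predictable* if this can be done in time polynomial in $s$ and $1/\epsilon$. Prediction *with membership queries* allows those queries before the fresh point arrives (Angluin & Kharitonov, 1995). Polynomial learnability implies polynomial predictability, with membership queries if the learner uses them (Angluin, 1988).

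All our negative results use the following assumption. See Goldreich (2000), Ishai et al. (2008) and Applebaum & Raykov (2016) for candidates and discussion.

**Assumption 2.** *There are constants $\ell$ and $\varepsilon>0$, and maps $\{0,1\}^m\to\{0,1\}^{\lceil m^{1+\varepsilon}\rceil}$ for all $m$, such that each output bit depends on at most $\ell$ input bits, and polynomial-size circuits have negligible advantage in distinguishing the image of a uniform seed from a uniform string.*

We use two known algorithms. Edge operations are defined in Section 2.2.

**Theorem 3** (Idziak et al., 2010). *For a fixed edge operation on $D$, the $n$-ary relations it preserves are learnable with improper equivalence queries in time polynomial in $n$.*

**Theorem 4** (Beimel et al., 2000). *A function from $D^*$ to a finite field that is computed by a multiplicity automaton is learnable with membership and equivalence queries, with such automata as hypotheses. The number of field operations is polynomial in the number of states and the length of the longest counterexample.*

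### 2.2. Logical preliminaries

A *basis* is a finite nonempty set $\Gamma$ of cost functions of positive arity. Its largest arity is denoted $r$. Rational costs can be scaled to integers.

An *atom* is a member of $\Gamma$ applied to variables and constants. A function is *definable* if it is given by a formula in min-Formula$(\Gamma)$. Definable functions are closed under addition, substitution and minimization. We write $\operatorname{dom}f$ for the set where $f$ is finite, and put $\operatorname{dom}\Gamma=\{\operatorname{dom}f:f\in\Gamma\}$. A relation is identified with the function that is $0$ on it and $\infty$ elsewhere. The *rows* of a function $H(x,y)$ of two tuples are the functions $H(a,\cdot)$.

Let $F$ be a sum of atoms. An assignment is *feasible* if $F$ is finite on it. For a set $X$ of variables, a feasible assignment is *$X$-optimal* if it minimizes $F$ among the assignments that agree with it on $X$.

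*Definition 5.* $\Gamma$ is *steady* if the following holds for every sum of atoms $F$ and all sets of variables $X,Y$. Whenever feasible assignments $p,p'$ agree on $Y$, there are $X$-optimal assignments $q,q'$ that agree on $Y$ and satisfy $q|X=p|X$ and $q'|X=p'|X$.

Equivalently, any two rows of a definable function that are finite at a common point have a common minimizer. To pass between the two forms, index the rows by assignments to $X$ and the columns by assignments to $Y\setminus X$, and minimize over the other variables.

*Example 6.* Every basis of relations is steady. So is boolean disequality together with unary costs: a connected component that meets $X$ has no freedom, and the optimum of any other component is independent of the values on $X$. The relation $x\to y$ together with the unary cost $y$ is not steady, since their sum has the rows $(0,1)$ and $(\infty,1)$.

An *edge operation* is an operation $e$ of some arity at least three such that

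$$e(y,y,x,\dots,x)=e(y,x,y,x,\dots,x)=x,$$

and such that $e$ returns $x$ whenever all arguments are $x$ except for one in position four or later. A *polymorphism* of a set of relations is an operation that preserves each of them coordinatewise. We call $\Gamma$ *tame* if it is steady and $\operatorname{dom}\Gamma$ has an edge polymorphism.

Let $\mathbf A$ be the algebra on $D$ whose operations are the idempotent polymorphisms of $\operatorname{dom}\Gamma$. A *subpower* is a nonempty subuniverse of a finite power of $\mathbf A$. By idempotence, every congruence class of a subpower is a subpower. We need four facts.

**(F1)** The subpowers are the nonempty relations definable from $\operatorname{dom}\Gamma$, equality and constants by conjunction and existential quantification (Geiger, 1968).

**(F2)** $\operatorname{dom}\Gamma$ has an edge polymorphism if and only if $\mathbf A$ generates a congruence modular variety (Berman et al., 2010; Barto, 2018).

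**(F3)** In a congruence modular variety, the commutator of congruences is monotone, distributes over joins in each argument, and satisfies $[\alpha,\beta]\le\alpha\wedge\beta$. Suppose that $\theta\le\nu$, that $[\nu,\nu]\le\theta$, and that a $\nu$-class $B$ is a subalgebra. Then $B/\theta$ has an abelian group structure for which the graph of $x-y+z$ is a subuniverse of $(B/\theta)^4$ (Freese & McKenzie, 1987).

**(F4)** In the free algebra on $a,b,c,d$ of a variety, let $\beta$ be the congruence generated by $(a,d),(b,c)$, and $\gamma$ the one generated by $(a,b),(c,d)$. Let $\alpha\le\beta$ be generated by $\beta\wedge\gamma$ and $(b,c)$. The variety is congruence modular if and only if $(a,d)\in\alpha$ (Day, 1969). For the variety generated by $\mathbf A$, this free algebra is a subpower of arity $|D|^4$.

## 3. The dichotomy theorem

**Theorem 7 (Dichotomy).** *Let $\Gamma$ be a basis on a finite domain. If $\Gamma$ is tame, then* min-Formula$(\Gamma)$ *is polynomially learnable with improper equivalence queries. Otherwise, under Assumption 2, it is not polynomially predictable from random examples. Tameness is decidable.*

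The proof has the following plan.

(a) For a steady basis, the cost of each atom in an optimal solution is determined by a bounded quotient of the feasible set (Section 3.1.1).

(b) With an edge polymorphism, that cost depends on boundedly many free variables (Section 3.1.2). This gives the algorithm (Section 3.2).

(c) Any other basis expresses long disjunctions, up to an affine term (Section 3.1.3). These evaluate pseudorandom tables, and the affine terms can be made to reveal nothing (Section 3.3).

### 3.1. Results in logic

#### 3.1.1. Steady bases

Call a function *weakly definable* if it is given by a formula that may also use subpowers as atoms.

**Lemma 8.** *Let $\Gamma$ be steady and let $H(x,y)$ be weakly definable. Any nonempty family of rows of $H$ that are finite at a common point has a common minimizer.*

**Proof:** By (F1), we may assume that the additional atoms are equalities and members of $\operatorname{dom}\Gamma$. We first show that Definition 5 holds for sums containing such atoms.

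Remove the equalities by identifying variables or substituting constants, and replace $X$ and $Y$ by their images. What remains has the form $F_0+\sum_j\operatorname{dom}f_j$. For a large integer $T$, the sum $TF_0+\sum_j f_j$ has the same feasible assignments, and its $X$-optimal assignments are $X$-optimal for the original sum. Applying steadiness to it proves the lemma for two rows.

For rows $a_1,\dots,a_i$, use induction. The first $i-1$ rows have a common minimizer, so the minimizers of their sum are exactly their common minimizers. Now apply the two-row case to the rows $(a_1,\dots,a_{i-1})$ and $(a_i,\dots,a_i)$ of $\sum_{j<i}H(x_j,y)$. □

**Lemma 9.** *Let $\Gamma$ be steady, let $G(x)=\min_y(f_1+\dots+f_t)$, and let $R=\operatorname{dom}G$. There are functions $h_1,\dots,h_t:R\to\mathbb Z$ such that:*

(a) *$G=h_1+\dots+h_t$ on $R$.*

(b) *Each $h_j$ is the difference of two definable functions with domain $R$.*

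(c) *If $x,x'\in R$ have feasible extensions that agree on the variables of $f_j$, then $h_j(x)=h_j(x')$.*

**Proof:** Put $F=\sum_j f_j$ and $F^*=T^{t+1}F+\sum_jT^jf_j$ for a large integer $T$. Among the feasible extensions of any $x\in R$, those that minimize $F^*$ are exactly those whose vector $(F,f_t,\dots,f_1)$ is lexicographically least. The same is true of $F^*+f_j$.

All these extensions give $f_j$ the same value, which we call $h_j(x)$. They minimize $F$, so (a) holds. Also

$$h_j(x)=\min_y(F^*+f_j)-\min_yF^*,$$

which is (b). For (c), apply Definition 5 to $F^*$, with $X$ the set of free variables and $Y$ the set of variables of $f_j$. □

**Lemma 10.** *Tameness is decidable.*

**Proof:** The polymorphism condition is decidable by (F2) and (F4).

Suppose that $F,X,Y,p,p'$ violate Definition 5. Choose $X$-optimal assignments $o,o'$ extending $p|X$ and $p'|X$. Identify two variables whenever they have the same membership in $X$ and in $Y$, and each of $p,p',o,o'$ gives them equal values. All four assignments survive, so the two optimal values do not change. Optimal extensions of the two inputs in the new sum therefore lift to optimal extensions in the old one, and we still have a violation.

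This violation has at most $4|D|^4$ variables, on which there are finitely many atoms. The existence of multiplicities for those atoms that give a violation is a sentence of Presburger arithmetic. □

#### 3.1.2. Eliminating quantifiers from the costs

**Lemma 11.** *Let $\Gamma$ be tame, and let $g$ be weakly definable with nonempty domain $R\subseteq D^n$. Suppose that $g$ is constant on the classes of a congruence of $R$ with at most $q$ classes. Then on $R$ the value of $g$ is determined by at most $q-1$ coordinates.*

**Proof:** Let $\theta$ be the join of all congruences on whose classes $g$ is constant. It is the largest such congruence, and it has at most $q$ classes. Let $\nu$ cover $\theta$ in the congruence lattice.

We claim that $[\nu,\nu]\not\le\theta$. Suppose otherwise, and let $B$ be any $\nu$-class. By (F3) and idempotence,

$$\{(x,y,z)\in B^3: z/\theta=x/\theta+y/\theta\}$$

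is a subpower. Regard $g$ as a function on $R/\theta$. Then $H(x,y)=g(x/\theta+y/\theta)$, with domain $B^2$, is weakly definable. Every row indexed by $B$ has minimum $\min_Bg$, and by Lemma 8 these rows have a common minimizer $y_0$. Thus $g(x/\theta+y_0/\theta)=\min_Bg$ for every $x\in B$. So $g$ is constant on every $\nu$-class, contrary to the maximality of $\theta$.

The claim gives $\nu=\theta\vee[\nu,\nu]$. The rest is the usual commutator form of Jónsson's argument. Let $\eta_i$ be the kernel of the $i$th projection of $R$. If $\nu\le\theta\vee\alpha$ and $\nu\le\theta\vee\eta_i$, then

$$\nu\le\theta\vee[\theta\vee\alpha,\theta\vee\eta_i]\le\theta\vee(\alpha\wedge\eta_i).$$

If $\nu$ lay below every $\theta\vee\eta_i$, induction would give $\nu\le\theta\vee\bigwedge_i\eta_i=\theta$. Hence no cover of $\theta$ lies below all of them, and $\bigwedge_i(\theta\vee\eta_i)=\theta$.

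A strictly decreasing chain of partitions of $R/\theta$ has at most $q-1$ steps. So there is a set $S$ of at most $q-1$ indices with $\bigwedge_{i\in S}(\theta\vee\eta_i)=\theta$. Tuples of $R$ that agree on $S$ are $\theta$-related. □

**Theorem 12.** *If $\Gamma$ is tame, every definable function agrees on its domain with a sum of integer-valued functions, each depending on fewer than $|D|^r$ variables.*

**Proof:** Use the notation of Lemma 9, and assume that $R\ne\emptyset$. Relate $x,x'\in R$ if they have feasible extensions that agree on the variables of $f_j$. This relation is reflexive and symmetric, and it is a subpower by (F1). Its transitive closure $\theta_j$ is therefore a congruence of $R$. It has at most $|D|^r$ classes, and $h_j$ is constant on each class.

Write $h_j=G_1-G_0$ as in Lemma 9(b), and put

$$g_i(x)=\min\{G_i(x'):(x,x')\in\theta_j\}\qquad(i=0,1).$$

These functions are weakly definable and constant on the $\theta_j$-classes. Since $G_1-G_0$ is constant on each class, $h_j=g_1-g_0$. Apply Lemma 11 to $g_0$ and $g_1$, and sum over $j$. □

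#### 3.1.3. Expressing disjunctions

*Definition 13.* $\Gamma$ *expresses disjunctions* if there are two tuples of equal length, called *off* and *on*, with the following property. For every $M\ge3$ there are a formula $O_M$ of size $O(M)$, with $M$ blocks of free variables, and an affine function $L:\{0,1\}^M\to\mathbb Q$, such that

$$O_M(u)=L(u)\quad\text{for }u\ne0,\qquad O_M(0)\ne L(0).$$

Here $O_M(u)$ is the value when block $i$ is on if $u_i=1$ and off if $u_i=0$. We allow $O_M(0)=\infty$.

**Lemma 14.** *A basis that is not steady expresses disjunctions.*

**Proof:** Take a definable $H$ with rows $a_0$ (off) and $a_1$ (on) that are finite at a common point but have no common minimizer. Subtract from each row its minimum, and call the results $v_0,v_1$. For $0\le\xi\le1$ put

$$\kappa(\xi)=\min\{(1-\xi)v_0(y)+\xi v_1(y):\ v_0(y),v_1(y)<\infty\}.$$

This function is concave and piecewise linear with rational breakpoints, and it is positive on $(0,1)$.

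Consider $\min_y\sum_{i=1}^TH(x_i,y)$ with $t$ blocks on and the others off. Up to an affine function of $t$, its value is $0$ for $t\in\{0,T\}$ and $T\kappa(t/T)$ for $0<t<T$.

Suppose first that $\kappa(0)>0$. Choose $T=O(M)$ with $T>M$ and with $\kappa$ linear on $[0,M/T]$. Fix $T-M$ blocks to be off. For $1\le t\le M$ the value follows this linear piece, and for $t=0$ it is smaller by $T\kappa(0)$. The case $\kappa(1)>0$ is symmetric.

Otherwise $\kappa(0)=\kappa(1)=0$, so $\kappa$ has a breakpoint $\xi\in(0,1)$. Choose $T=O(M)$ such that $\xi T\ge2$ is an integer and $\kappa$ is linear on $[\xi,\xi+M/T]\subset(0,1)$. Leave $M$ blocks free, fix $\xi T-1$ blocks to be on, and fix the rest to be off. Nonzero inputs fall on this linear piece. The zero input falls to the left of the breakpoint, strictly below the extension of that piece. □

The next construction is a chain of switches, in the spirit of the pentagon constructions used by Chen & Valeriote (2019). The additional task here is to control its cost.

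**Lemma 15.** *If $\Gamma$ is steady and $\operatorname{dom}\Gamma$ has no edge polymorphism, then $\Gamma$ expresses disjunctions.*

**Proof:** Take $a,b,c,d,\alpha,\beta,\gamma$ from (F4). By (F2), $(a,d)\notin\alpha$. Define a subpower by

$$S(x,v,v')\iff\exists e,e'\ \ (e\,\beta\,x\ \wedge\ e\,\alpha\,e'\ \wedge\ e\,\gamma\,v\ \wedge\ e'\,\gamma\,v').$$

It contains the five triples

$$(a,a,a),\quad(a,d,d),\quad(b,a,a),\quad(b,d,d),\quad(b,a,d),$$

with respective witnesses $(e,e')=(a,a),(d,d),(b,b),(c,c),(b,c)$. Let $a$ be off and $b$ be on, and consider the chain

$$\exists v_1,\dots,v_{M-1}\ \bigwedge_{i=1}^MS(x_i,v_{i-1},v_i),\qquad v_0=a,\quad v_M=d.$$

Suppose that it is satisfied with all blocks off, with witnesses $e_i,e_i'$. These witnesses, together with $a$ and $d$, lie in one $\beta$-class. So the pairs $(a,e_1)$, $(e_i',e_{i+1})$ and $(e_M',d)$ lie in $\beta\wedge\gamma\le\alpha$. This gives $(a,d)\in\alpha$, a contradiction.

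If instead $u_p=1$, the chain is satisfied by $v_i=a$ for $i<p$ and $v_i=d$ for $i\ge p$. Call this *switching at $p$*.

Expand $S$ by (F1), and fix values of its auxiliary variables for each of the five triples. When we switch at $p$, the values in the $i$th link then depend only on $u_i$ and on the sign of $p-i$.

Remove equalities by substitution, preferring constants and then free variables as representatives. Any equality that is forced among free variables and constants may be dropped. Indeed, it holds on all nonzero inputs and involves at most two blocks, so for $M\ge3$ it also holds on the zero input. Finally replace each atom $\operatorname{dom}f$ by $f$. The resulting formula $O_M$ has size $O(M)$, and $O_M(u)$ is finite exactly when $u\ne0$.

Apply Lemma 9, and let $f_j$ be an atom of the $i$th link. All inputs with $u_i=1$ can switch at $i$, so they have the same value of $h_j$. A nonzero input with $u_i=0$ shares a switching position with the input whose only zero is at $i$. So these inputs also have a common value of $h_j$. Thus, on nonzero inputs, $h_j$ depends only on $u_i$, and $O_M=\sum_jh_j$ is affine there. □

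Lemmas 14 and 15 together give the main result in logic.

**Theorem 16.** *Every basis that is not tame expresses disjunctions.*

### 3.2. Tame bases are learnable

**Theorem 17.** *If $\Gamma$ is tame, then* min-Formula$(\Gamma)$ *is polynomially learnable with equivalence queries. The number of queries is polynomial in $n$ alone.*

**Proof:** Let $\phi(x)$ list the indicators $[x|S=a]$ for all sets $S$ of fewer than $|D|^r$ coordinates and all $a\in D^S$. Its length is polynomial in $n$. By Theorem 12, the target $G$ is a linear function of $\phi(x)$ on $R=\operatorname{dom}G$. The edge polymorphism is idempotent, so it preserves $R$.

Run the algorithm of Theorem 3 for $R$. Alongside it, store some examples with finite values, and use Gaussian elimination to find a rational linear function of $\phi$ that fits them. Our hypothesis is this function on the current conjecture for $R$, and $\infty$ elsewhere.

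If a counterexample is misclassified by the conjecture for $R$, pass it to the algorithm of Theorem 3. Otherwise it lies in $R$ and the linear function is wrong on it, and we store it. Its vector $\phi(x)$ lies outside the span of the earlier stored vectors, since the fitted and true linear functions agree on that span. Each kind of counterexample therefore occurs only polynomially often in $n$. □

### 3.3. The other bases are unpredictable

We apply the tree construction of Goldreich, Goldwasser, & Micali (1986), at constant depth, to a local generator. Related uses of local generators appear in Applebaum & Raykov (2016). The encoding of indices by indicator vectors follows Daniely & Vardi (2021).

**Lemma 18.** *Under Assumption 2, for every integer $\tau\ge1$ there are an integer $k$, a finite set $\Lambda$ and a predicate $P:\Lambda^k\to\{0,1\}$ with the following property. For every $m$, with $N=m^2$, there are relations $E_{tt'}\subseteq\{1,\dots,N\}^2$ for $1\le t,t'\le k$, and maps $z_t^\sigma:\{1,\dots,N\}\to\Lambda$ for $\sigma\in\{0,1\}^m$, such that:*

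(a) *Each $E_{tt}$ is contained in the diagonal, and the set*
$$W=\{w\in\{1,\dots,N\}^k:(w_t,w_{t'})\in E_{tt'}\text{ for all }t,t'\}$$
*has $m^\tau$ elements.*

(b) *For uniform $\sigma$, polynomial-size circuits cannot distinguish the whole table*
$$Z_\sigma(w)=P(z_1^\sigma(w_1),\dots,z_k^\sigma(w_k)),\qquad w\in W,$$
*from a uniform table with more than negligible advantage.*

**Proof:** Compose the generator with itself a constant number of times and truncate. This gives a generator $g$ with $m^2$ output bits and constant locality, which we again call $\ell$. Split its output into blocks $g^1,\dots,g^m$ of $m$ bits each.

Consider the table whose entry at $(b_1,\dots,b_\tau)$ is the first bit of $g^{b_\tau}(\cdots g^{b_1}(\sigma)\cdots)$. Computing it takes polynomially many applications of $g$. Replacing their outputs by uniform strings one at a time, starting at the seed, shows that the table is pseudorandom.

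Each entry is computed by a complete $\ell$-ary tree with $\tau$ levels, the leaves being at level $1$. Let $k$ be its number of nodes. Label each node by the pair $(b,i)$ naming the output bit of $g$ that it computes, namely bit $i$ of block $b$. There are $N$ labels. A labelling belongs to an entry exactly when the following hold:

- The root has $i=1$.
- Nodes on the same level have the same $b$.
- The second component of the $j$th child of a node is the $j$th input position read by that node's label.

These conditions define the relations $E_{tt'}$, and their solutions correspond bijectively to the entries.

For a leaf $t$, let $z_t^\sigma$ return the indicated bit of $g(\sigma)$. For an internal node, let it return the $\ell$-ary boolean function used by the indicated output bit. Let $\Lambda$ consist of the two bits and all $\ell$-ary boolean functions, and let $P$ evaluate the tree, with arbitrary values on ill-typed arguments. □

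From now on, constants in $O(\cdot)$ may depend on $\tau$, but exponents may not.

**Lemma 19.** *Suppose that Assumption 2 holds, and that there is an integer $e$ with the following property. For every $\tau$ and all large $m$ there are formulas $G_\sigma$ over $\Gamma$ of size $O(m^e)$, on a common set of free variables, and inputs $x(w)$ for $w\in W$, such that*

$$G_\sigma(x(w))=v_{Z_\sigma(w)}(w).$$

*Here $x(w)$ and the two distinct values $v_0(w),v_1(w)$ do not depend on $\sigma$. Then* min-Formula$(\Gamma)$ *is not polynomially predictable.*

*Suppose in addition that $G_\sigma(x)$ can be computed for every $x$ in polynomial time, using polynomial advice independent of $\sigma$ and at most one entry of $Z_\sigma$. Then the class is not polynomially predictable with membership queries.*

**Proof:** Suppose that a predictor for $\epsilon=1/4$ runs in time $O(s^a)$, with $a$ an integer. Take $\tau=ea+1$. Given a table $Z$, simulate the predictor for its allotted time on the points $x(w)$, with $w$ uniform in $W$ and with labels $v_{Z(w)}(w)$. In the second case, answer membership queries by the given procedure applied to $Z$. Accept if the prediction is correct. This test can be carried out by a polynomial-size randomized circuit.

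If $Z=Z_\sigma$, the test accepts with probability at least $3/4$. If $Z$ is uniform, only $O(m^{ea})=o(|W|)$ entries are read before the fresh point is drawn, so the test accepts with probability at most $1/2+o(1)$. This contradicts Lemma 18. □

**Theorem 20.** *Under Assumption 2, if $\Gamma$ expresses disjunctions, then* min-Formula$(\Gamma)$ *is not polynomially predictable.*

**Proof:** Use blocks of variables $x_{t,i}$ for $t\le k$ and $i\le N$. In the input $x(w)$, block $x_{t,i}$ is on exactly when $i=w_t$.

Put $M=kN+1$. For each $j\in\Lambda^k$ take a copy of $O_M$ with the following arguments:

- Argument $(t,i)$ is $x_{t,i}$ if $z_t^\sigma(i)\ne j_t$, and is the constant off otherwise.
- The last argument is on if $P(j)=0$, and off if $P(j)=1$.

Let $G_\sigma$ be the sum of these copies. Its size is $O(N)$.

Let $u^j\in\{0,1\}^M$ be the vector that copy $j$ receives on input $x(w)$. It is zero exactly when $j=(z_t^\sigma(w_t))_t$ and $P(j)=1$. Therefore $G_\sigma(x(w))$ equals $\sum_jL(u^j)$ when $Z_\sigma(w)=0$. When $Z_\sigma(w)=1$, it equals that sum plus the nonzero, possibly infinite, quantity $O_M(0)-L(0)$.

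Whatever $\sigma$ is, coordinate $(t,w_t)$ of $u^j$ equals $1$ for exactly $|\Lambda|^k-|\Lambda|^{k-1}$ indices $j$. The other coordinates $(t,i)$ are always $0$, and the last coordinate does not involve $\sigma$. Since $L$ is affine, $\sum_jL(u^j)$ is independent of $\sigma$. Lemma 19 applies. □

Theorem 7 now follows from Lemma 10 and Theorems 16, 17 and 20.

## 4. The trichotomy theorem

In this section all costs are finite. We close $\Gamma$ under identification of arguments. This does not change the class of formulas, and it lets us assume that no variable occurs twice in an atom.

A *context* is a member of $\Gamma$ with all arguments but one replaced by constants. Let $I$ be the finite set of contexts. The *profile* $\pi_a\in\mathbb Z^I$ of $a\in D$ lists the values of all contexts at $a$. Put

$$\Pi=\operatorname{conv}\{\pi_a:a\in D\}+\mathbb R^I_{\ge0}.$$

Every vertex of $\Pi$ is a profile. Let $C\subseteq D$ contain one element for each vertex. This set plays the role of the core in Thapper & Živný (2016).

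A *difference* of $\Gamma$ is a function

$$\Delta=f(\dots,c,\dots)-f(\dots,c',\dots),\qquad f\in\Gamma,\quad c,c'\in C,$$

where $c$ and $c'$ occupy the same position and the other arguments range over all of $D$. A function is *additive* if it is a constant plus a sum of functions of one variable.

**Theorem 21 (Trichotomy).** *Let $\Gamma$ be a basis with finite values. The following statements hold, the negative ones under Assumption 2.*

(a) *If every difference is constant, then* min-Formula$(\Gamma)$ *is polynomially learnable with equivalence queries.*

(b) *Suppose that some difference is not constant, but every difference is additive and is constant on tuples from $C$. Then the class is polynomially learnable with membership and equivalence queries, and is not polynomially predictable without membership queries.*

(c) *In all other cases, the class is not polynomially predictable even with membership queries.*

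*Example 22.* In Example 1(a), $C=\{0,1\}$ and $1-2x$ is a difference, so case (c) applies. In Example 1(b), the nonzero contexts are $f(\cdot,1)$, $f(2,\cdot)$ and $g$. On them the profiles of $0,1,2$ are $(0,0,1)$, $(0,1,0)$ and $(1,0,1)$. Thus $C=\{0,1\}$, the only nonconstant differences are $\pm[x=2]$, and case (b) applies. On a two-element domain either $|C|=1$ or $C=D$, so case (b) cannot occur there.

### 4.1. Results in logic

Fix all variables but $y$ in a sum of atoms. What remains is a constant plus a linear function of $\pi_y$ with nonnegative coefficients. Such a function attains its minimum on $\Pi$ at a vertex. Moving one variable at a time, we see that **bound variables may be restricted to $C$**.

Call $c_0,c_1\in C$ *adjacent* if their profiles are the ends of an edge of $\Pi$. The vertices and bounded edges of a pointed polyhedron form a connected graph, so any two elements of $C$ are joined by a path of adjacent pairs. For a fixed adjacent pair and a formula $H(x,y)$, with $y$ a single variable, we call $H(x,c_0)$ its *base* and $H(x,c_1)-H(x,c_0)$ its *control*.

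**Lemma 23.** *Fix an adjacent pair $c_0,c_1$.*

(a) *There is an integer $\delta>0$ such that every multiple $i\delta$ is the control of a sum of $O(|i|)$ contexts.*

(b) *There is a sum of contexts $e(y)$ with the following property. For every formula $H$ of size at most $s$, and every integer $T$ above a threshold that is $O(s)$,*
$$\min_y\big(H(x,y)+Te(y)\big)=Te(c_0)+H(x,c_0)+\min\{0,\ H(x,c_1)-H(x,c_0)\}.$$

**Proof:** Every face of $\Pi$ is the set of minimizers of an integer linear function. That function is bounded below on $\Pi$, so its coefficients are nonnegative, and it corresponds to a sum of contexts. The functions for the two vertices have constant controls of opposite signs. The absolute value of their product serves as $\delta$.

Let $e$ be the function for the edge. The values of $H$ are $O(s)$, so above a threshold of this order, $Te(y)$ forces $\pi_y$ onto the edge. With all other variables fixed, including the bound ones, the cost is an affine function of $\pi_y$. Its minimum on the edge is therefore attained at $c_0$ or $c_1$. □

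**Lemma 24.** *$\Gamma$ is tame if and only if all its differences are constant.*

**Proof:** Since all costs are finite, every operation preserves $\operatorname{dom}\Gamma$. So tameness means steadiness.

Suppose that all differences are constant, and restrict the variables outside $X$ to $C$. A sum of atoms then splits into a function of $X$ and a function of the other variables. One assignment to those variables is optimal for every assignment to $X$. Hence $\Gamma$ is steady.

Conversely, suppose that some difference is not constant. Differences add along paths, so some adjacent pair has a nonconstant difference. Scale it, and shift it by Lemma 23(a). This gives a sum of atoms $H(x,y)$ whose control is positive at one input and negative at another. For large $T$, the two corresponding rows of $H+Te$ are minimized only by elements with profile $\pi_{c_0}$ and $\pi_{c_1}$, respectively. They have no common minimizer. □

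**Lemma 25.** *In case* (c) *of Theorem 21, some adjacent pair has a control $B(x,x')$, in two single variables, that is not additive.*

**Proof:** It suffices to find any nonadditive control. Such a function has a nonzero mixed difference in some two variables, and we may replace the others by constants.

If some difference of $\Gamma$ is not additive, then summing along a path shows that the same holds for an adjacent pair.

Otherwise some difference is not constant on tuples from $C$. Then there is an atom $b(y,y')$ with a nonzero mixed difference on a set $\{c_0,c_1\}\times\{d_0,d_1\}\subseteq C^2$. Summing along paths in each argument, we may take both pairs to be adjacent. Put

$$K(y)=b(y,d_1)-b(y,d_0),\qquad\beta=K(c_1)-K(c_0)\ne0.$$

By Lemma 23(a), applied to $d_0,d_1$, there is a sum of atoms with additive base and with control

$$\delta\big(K(x)+K(x')+K(y)-2K(c_0)-K(c_1)\big).$$

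Lemma 23(b) now gives a definable function $H(x,x',y)$. On $\{c_0,c_1\}^3$ it equals an additive function plus $\min\{0,\delta\beta(t-1)\}$, where $t$ counts the arguments equal to $c_1$. The last expression agrees with an affine function of $t$ for $t=1,2,3$, but not for $t=0$. So $H$ has a nonzero third mixed difference, and $H(x,x',c_1)-H(x,x',c_0)$ is not additive. □

### 4.2. The middle case is learnable with membership queries

**Theorem 26.** *If every difference is additive and is constant on tuples from $C$, then* min-Formula$(\Gamma)$ *is polynomially learnable with membership and equivalence queries.*

**Proof:** Each difference is a constant plus a sum of integer-valued unary functions, and each of these is constant on $C$. Let $G(x)=\min_yF(x,y)$, with the bound variables ranging over $C$, and fix $c_0\in C$. Changing $y_j$ from $c_0$ to $c$ changes $F$ by an additive function $L_{j,c}(x)$ that does not depend on the other bound variables. Hence

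$$G(x)=F(x,c_0,\dots,c_0)+\sum_j\min_{c\in C}L_{j,c}(x).$$

Read $x_1,\dots,x_n$ in order. Each minimum is computed by a layered automaton that stores $|C|$ partial sums, all integers of magnitude $O(s)$. Each atom of the first term needs $O(n)$ states. So $G$, extended by zero to words of other lengths, has a multiplicity automaton with $O(ns^{|C|+1})$ states.

Apply Theorem 4 modulo a prime $p=O(s)$ large enough for residues to determine the values of $G$. Before forwarding an equivalence query, test whether the hypothesis vanishes on all words of length other than $n$. This is an equivalence test for multiplicity automata, which takes polynomial time and supplies a short counterexample if it fails. All other queries are answered by the oracles for $G$. □

### 4.3. Membership queries do not help in the last case

As in Angluin & Kharitonov (1995), we build a validity test into the target so that malformed queries are useless. Two difficulties are specific to costs. Formulas cannot be subtracted, and a malformed query still receives an exact value, which must not depend on the seed.

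**Theorem 27.** *Under Assumption 2, if some adjacent pair has a nonadditive control $B(x,x')$, then* min-Formula$(\Gamma)$ *is not polynomially predictable with membership queries.*

**Proof:** We verify both hypotheses of Lemma 19.

*Step 1: indicator variables.* Write $a\approx a'$ if $B(a,\cdot)-B(a',\cdot)$ is constant. There are at least two classes, since $B$ is not additive. Choose integers $\omega_b$, for $b\in D$, with sum zero, such that $\sum_b\omega_bB(a,b)$ takes distinct values on distinct classes. This only requires avoiding finitely many proper subspaces. Let $a_0$ minimize this expression, and put

$$\lambda(x)=\sum_b\omega_b\big(B(x,b)-B(a_0,b)\big)\ge0.$$

Let $\lambda_1=\lambda(a_1)$ be the least positive value of $\lambda$. Let $b_0$ minimize the nonconstant function $B(a_1,\cdot)-B(a_0,\cdot)$, and put

$$B^\circ(x,x')=B(x,x')-B(a_0,x')-B(x,b_0)+B(a_0,b_0),\qquad\rho=B^\circ(a_1,\cdot)\ge0.$$

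Let $\rho_1=\rho(b_1)$ be the least positive value of $\rho$. Note that

$$\lambda(x)=0\ \Rightarrow\ B^\circ(x,\cdot)=0,\qquad\lambda(x)=\lambda_1\ \Rightarrow\ B^\circ(x,\cdot)=\rho.\tag{1}$$

The free variables are $x_{t,i}$ and $x'_{t,i}$, for $t\le k$ and $i\le N$. The input $x(w)$ gives this pair the values $(a_1,b_1)$ if $i=w_t$, and $(a_0,b_0)$ otherwise.

Let $\mathcal B$ be the set of the $O(N^2)$ expressions $B(\xi,\xi')$ in which $\xi,\xi'$ are free variables or constants. Each is the control of a formula of constant size. The *weight* of a formal integer combination of these expressions is the sum of the absolute values of its coefficients.

*Step 2: the validity test.* For $t\le k$, define the combinations

$$S_t=\sum_i\lambda(x_{t,i})-\lambda(a_1),\qquad S_{k+t}=\sum_i\rho(x'_{t,i})-\rho(b_1),$$

and let

$$S_{2k+1}=\sum_{t,t'}\ \sum_{(i,i')\notin E_{tt'}}B^\circ(x_{t,i},x'_{t',i'}).$$

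The first $2k$ combinations vanish exactly when, for each $t$, there are positions $w_t,w'_t$ with $\lambda(x_{t,w_t})=\lambda_1$ and $\rho(x'_{t,w'_t})=\rho_1$, and all other terms of the two sums are zero. In that case, by (1), $S_{2k+1}$ is $\rho_1$ times the number of pairs $t,t'$ with $(w_t,w'_{t'})\notin E_{tt'}$. It vanishes exactly when $w=w'\in W$. If all $2k+1$ combinations vanish, we say that the input *encodes* $w$.

We merge these tests into one. Put $S_0=S_1+\dots+S_{2k}$ and $\mu=\max\{\lambda_1,\rho_1\}$. Each of these $2k$ summands is at least $-\mu$. So $S_0=0$ implies $|S_i|<K:=2k\mu+1$ for $1\le i\le2k$. Let

$$Q=M_0S_0+\sum_{i=1}^{2k+1}K^{i-1}S_i,$$

where the integer $M_0=O(N^2)$ exceeds the absolute value of the last sum on every input. If $Q=0$, then $S_0=0$, and successive reductions modulo $K$ show that every $S_i$ is zero. Thus $Q$ vanishes exactly on the inputs that encode a member of $W$. Its weight is $O(N^3)$.

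*Step 3: the secret part.* For $j\in\Lambda^k$, put

$$R_j=\sum_t\ \sum_{i:\,z_t^\sigma(i)\ne j_t}\lambda(x_{t,i})-P(j)\lambda(a_1).$$

Its weight is $O(N)$. Each $\lambda(x_{t,i})$ occurs for exactly $|\Lambda|^k-|\Lambda|^{k-1}$ indices $j$. Hence **the formal combination $\sum_jR_j$ does not depend on $\sigma$**.

On an input that encodes $w$, the value of $R_j$ is negative only when $j=(z_t^\sigma(w_t))_t$ and $P(j)=1$. Therefore

$$\sum_j\min\{0,R_j\}=-\lambda_1Z_\sigma(w).\tag{2}$$

*Step 4: removing negative coefficients.* Let $U$ be the sum of all expressions in $\mathcal B$. It is symmetric in the free variables, so it takes the same value $U^*$ on all the inputs $x(w)$.

Choose an integer $M_1=O(N)$ greater than all values of all $|R_j|$. Then choose a multiple $M_2=O(N^4)$ of $\delta$ greater than the absolute values of all coefficients and all values of the combinations $M_1Q+R_j$. Both choices can be made independently of $\sigma$. Set

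$$J_j=M_2(U-U^*)+M_1Q+R_j.$$

This is a nonnegative combination of $\mathcal B$ plus a multiple of $\delta$. By Lemma 23(a), it is the control of a formula of size $O(N^6)$. Apply Lemma 23(b) to each of these formulas, with a common $T$ independent of $\sigma$, and add the results. We obtain a formula of size $O(N^6)$ for

$$G_\sigma=V+\sum_j\min\{0,J_j\},$$

where $V$ collects the bases and the constants. By Step 3, the total multiplicity of each member of $\mathcal B$ is independent of $\sigma$. So $V$ is independent of $\sigma$, and so is $\sum_jJ_j$. Both can be evaluated in polynomial time.

*Step 5: answering queries.* Consider an arbitrary input.

- If $U\ne U^*$, every $J_j$ has the sign of $U-U^*$.
- If $U=U^*$ and $Q\ne0$, every $J_j$ has the sign of $Q$.
- If $U=U^*$ and $Q=0$, the input encodes some $w\in W$, and $J_j=R_j$ for every $j$.

In the first two cases $G_\sigma$ equals $V$ or $V+\sum_jJ_j$, according to the sign, and we compute it without the table. In the third case, (2) gives $G_\sigma=V-\lambda_1Z_\sigma(w)$, which needs one entry. Each input $x(w)$ falls in the third case. Both hypotheses of Lemma 19 hold, with $e=12$. □

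We can now assemble Theorem 21. Part (a) and the negative half of (b) follow from Lemma 24 and Theorem 7. The positive half of (b) is Theorem 26. Part (c) follows from Lemma 25 and Theorem 27.
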